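# The Price of Random Exploration in Data-Driven Abstraction: Game Width and Escape Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction learned from randomly excited trajectories of a black-box system comes with a bound $\epsilon$ on the probability that it misses a further random trajectory. The known guarantee for controllers multiplies $\epsilon$ by $|\mathcal U|^H$, the number of input sequences. We show that a randomized controller reduces this factor to $1/w$, where $w$ is the normalized width of the game played on the abstraction. If the abstraction enables every input, this factor is optimal over the systems compatible with $\epsilon$, and deterministic safety controllers cannot improve on $|\mathcal U|^H$. We then ask how many trajectories are needed to certify safety by any method that is sound for all black boxes. For smooth systems satisfying accessibility and controllability conditions, the exponential growth rate of this number in $H$ tends, as the input and output grids are refined, to the escape rate of the randomly driven system. For controllable linear systems with a symmetric input range and a large convex domain, the escape rate approaches the logarithm of the unstable determinant. If the initial state has a bounded density, no open-loop experiment design achieves a rate below that logarithm.

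## 1 Introduction

Finite abstractions reduce controller synthesis to a game on a graph. When no model is available, the graph can be assembled from experiments. Coppola, Peruffo and Mazo [1] do so with uniformly random input sequences of length $H$ over a finite set $\mathcal U$, observing only a finite-valued output. They prove that a fresh random experiment is missing from their abstraction with probability at most $\epsilon$, where $\epsilon$ decreases roughly like $1/N$ in the number $N$ of experiments. A controller does not choose its inputs uniformly, and the guarantee they obtain for it is $\epsilon|\mathcal U|^H$.

This factor limits the method to a few decisions and a coarse input set. The authors of [1] observe that the inequality behind it can be attained. That inequality, however, protects against all input sequences at once, whereas synthesis needs only one good controller per specification. We therefore ask: *what does it really cost to turn random exploration into a guarantee for a controller, and which property of the system sets that cost?*

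**Contributions.** We keep the data and the abstraction of [1], and change only the way a controller is extracted.

- For every safety or reach-avoid specification that can be won on the abstraction, a randomized controller fails with probability at most $\epsilon/w$. The number $w\ge|\mathcal U|^{-H}$ is computed by dynamic programming, with no regularity assumption on the system. If the abstraction enables every input, $\min(1,\epsilon/w)$ is the exact minimax failure probability given $\epsilon$ (Theorem 6).
- For continuous dynamics and an open target reachable from every initial state, $1/w$ stays bounded as the horizon grows and the grids are refined (Proposition 11).
- For smooth systems satisfying accessibility and controllability conditions, the number of experiments needed to certify safety lies between constant multiples of $e^{(\kappa-\eta)H}$ and $e^{(\kappa+\eta)H}$. Here $\kappa$ is the escape rate under random inputs, and $\eta>0$ is arbitrary once the grids are fine enough (Theorem 15). The lower bound covers every method that is sound for all black boxes. The rate $\ln|\mathcal U|$ of [1] diverges in the same limit.
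- For controllable linear systems with a symmetric input range, $\kappa$ tends to $\sum_{|\lambda|>1}\ln|\lambda|$ as a convex domain grows, the sum running over the open-loop eigenvalues. For bounded initial densities, no open-loop experiment design beats this rate, even one tailored to the system (Theorem 17).

**Related Work.** The abstractions of [1] are data-driven versions of those in [2], and extend the verification results of [3]. The closest recent work is that of Nazeri, Soudjani and Abate [4], who obtain closed-loop guarantees with no exponential factor. They require state measurements and an additive disturbance whose density has a known bound. Neither is available here, and our lower bound shows that an exponential factor cannot in general be avoided in the setting of [1].

The width of a game, its sum–min recursion, and the strategy that moves in proportion to width are due to Fremont and Seshia [5], who use them to synthesize unpredictable controllers. We identify width as the exact cost of statistical refinement and determine how fast it can decay for control systems. The change of measure we use is standard importance sampling; see [6] for its exponential cost in offline reinforcement learning. Lower bounds for off-policy evaluation under partial observation, such as [7, 8], rest on specially constructed hard instances. Ours applies to each given system, and its exponent is a dynamical invariant of that system.

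Escape rates of Markov chains are studied through compact positive operators in [9], and our proof of Lemma 14 follows that tradition. Randomly driven control systems and escape rates also appear in the theory of invariance entropy [10, 11]. The sum $\sum_{|\lambda|>1}\ln|\lambda|$ is the classical minimal data rate for linear systems, and we borrow the volume estimate from that theory [12, 13]. We are not aware of an earlier identification of these quantities with the sample complexity of black-box safety certification.

**Organisation.** Section 2 recalls the setting of [1], and Section 3 states the problem. Section 4 treats arbitrary systems at a fixed horizon. Section 5 studies long horizons under assumptions on the dynamics. Sections 6 and 7 contain examples and a discussion. Longer proofs are in the Appendix.

## 2 Notation and Preliminaries

A *history* of length $|\gamma|=k$ is a sequence $\gamma=y_0u_0y_1\dots u_{k-1}y_k$ of outputs and inputs. Its prefix of length $i$ is $\gamma_i$, and its segment from $y_i$ to $y_{i'}$ is $\gamma[i,i']$. Positions with negative index carry a padding symbol $\diamond$. A *behavior* is a history of length $H\ge1$. We write $1_E$ for the indicator of a set $E$, and $\operatorname{vol}$ for Lebesgue measure.

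### 2.1 Dynamical Models

A system $\Sigma$ is given by
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\qquad x_0\sim\mu, \tag{1}$$
with a Borel domain $\mathcal X\subset\mathbb R^n$, measurable maps $f,h$, a probability measure $\mu$ on $\mathcal X$, and finite input and output sets $\mathcal U,\mathcal Y$. As in [1], a state that leaves $\mathcal X$ is replaced by an absorbing state, the only state with output $\bot\in\mathcal Y$. Only $\mathcal U$ and $\mathcal Y$ are known. In particular, $n$ is unknown.

A *controller* $\pi$ applies input $u$ after history $\gamma$ with probability $\pi(u|\gamma)$. A behavior then has probability
$$\mathbb P_\Sigma^\pi(\gamma)=p_\Sigma(\gamma)\prod_{k<H}\pi(u_k|\gamma_k), \tag{2}$$
where $p_\Sigma(\gamma)$ is the $\mu$-measure of the initial states that produce the outputs of $\gamma$ under its inputs. *Random exploration* is the choice $\pi\equiv1/|\mathcal U|$, and its law is denoted $\mathbb P_\Sigma$.

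### 2.2 Data-driven Abstractions and Scenario Theory

**Definition 1 (Data-driven abstraction [1]).** Draw $N$ independent behaviors from $\mathbb P_\Sigma$ and fix $0\le\ell<H$. Let $\hat\Pi_{\ell+1}$ collect their segments $\gamma[k-\ell-1,k]$, $0\le k\le H$. The data-driven strongest asynchronous $\ell$-complete abstraction $\hat S_\ell$ has these segments as its transitions. We describe it by the set $\hat{\mathcal B}$ of histories of length at most $H$ all of whose segments of this form lie in $\hat\Pi_{\ell+1}$. It has *free input* if for every $\gamma\in\hat{\mathcal B}$ with $|\gamma|<H$ and every $u\in\mathcal U$, some $\gamma uy$ lies in $\hat{\mathcal B}$.

The set $\hat{\mathcal B}$ is closed under prefixes. Each of its initial outputs is a sampled initial output, and each of its steps $yuy'$ occurs in a sample. The *violation* of a system is $V(\Sigma)=\mathbb P_\Sigma(\gamma\notin\hat{\mathcal B})$.

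**Lemma 2 (PAC bounds).** Let $\beta\in(0,1)$. With probability at least $1-\beta$, the sampled system satisfies $V(\Sigma)\le\epsilon$. Here $\epsilon$ may be taken to be the scenario bound of [1, Lemma 17], or alternatively
$$\epsilon_N=\frac{M\ln2+\ln(1/\beta)}{N},$$
where $M$ is the number of possible padded segments of length $\ell+1$. The number $M$ does not depend on $H$.

*Proof.* The second choice is the usual Occam bound [14]. There are at most $2^M$ candidates for $\hat\Pi_{\ell+1}$. A candidate with violation above $\epsilon_N$ contains the segments of all $N$ samples with probability at most $e^{-N\epsilon_N}$. ∎

## 3 Problem Statement

**Definition 3 (Specification).** Let $\mathcal A$ be a set of histories with lengths between $1$ and $H$, none containing $\bot$. The associated specification $\Phi$ is the set of behaviors with a prefix in $\mathcal A$. The risk of a controller is $\operatorname{Risk}(\Sigma,\pi)=\mathbb P^\pi_\Sigma(\gamma\notin\Phi)$.

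For *safety*, $\mathcal A$ consists of all behaviors without $\bot$. For *reach-avoid*, it consists of the histories of positive length without $\bot$ that end in a target label. Obstacles are modeled by removing them from $\mathcal X$.

Our first problem is to find the smallest risk that can be guaranteed from $\hat S_\ell$ and the inequality $V(\Sigma)\le\epsilon$. The second does not refer to any abstraction.

**Definition 4 (Certification).** Fix $\mathcal U,\mathcal Y,H,\Phi$ and $\bar\epsilon,\beta\in(0,\frac14]$. An *open-loop procedure* performs $N$ runs from independent initial states with law $\mu$. It chooses the input sequence of each run before that run starts, possibly at random and depending on earlier runs. It then returns a controller or abstains.

The procedure is *sound* if, on every system with these input and output sets, it returns a controller of risk above $\bar\epsilon$ with probability at most $\beta$. It *certifies* $\Sigma$ if it returns a controller on $\Sigma$ with probability at least $\frac12$.

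We denote by $N^*(\Sigma,H)$ the least $N$ for which some sound procedure using random exploration certifies $\Sigma$.

A procedure may be designed with $\Sigma$ in mind, provided it remains sound on other systems. The one we construct uses no knowledge of $\Sigma$.

## 4 Randomized Controller Refinement

A deterministic controller may concentrate on one behavior that exploration almost never tests. We instead spread the closed loop over as many winning behaviors as the abstraction allows.

**Definition 5 (Normalized width, after [5]).** For $\gamma\in\hat{\mathcal B}$ with $|\gamma|=H$, set $W(\gamma)=1_\Phi(\gamma)$. For shorter $\gamma\in\hat{\mathcal B}$, set
$$W(\gamma,u)=\min_{y:\ \gamma uy\in\hat{\mathcal B}}W(\gamma uy),\qquad W(\gamma)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}W(\gamma,u), \tag{3}$$
with $\min\emptyset=1$. The *width* $w$ is the minimum of $W(y_0)$ over the initial outputs $y_0\in\hat{\mathcal B}$. The *width controller* is
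$$\pi^*(u|\gamma)=\frac{W(\gamma,u)}{|\mathcal U|\,W(\gamma)}$$
if $\gamma\in\hat{\mathcal B}$ and $W(\gamma)>0$, and is uniform otherwise.

With free input, $w$ is the probability that uniformly random inputs win against an adversary who resolves the nondeterminism of $\hat S_\ell$. The convention $\min\emptyset=1$ is harmless: an untested input takes the behavior out of $\hat{\mathcal B}$, and that event is charged to $V$.

If the abstraction has a winning strategy from each initial state, then following it in (3) gives $w\ge|\mathcal U|^{-H}$. For safety and reach-avoid, $W(\gamma)$ depends only on the time, the abstract state, and whether the target has been reached. It is computed in $H$ backward sweeps over $\hat S_\ell$.

**Theorem 6.** Fix $\hat S_\ell$, a specification with $w>0$, and $\epsilon\in[0,1]$.

(i) Every system satisfies $\operatorname{Risk}(\Sigma,\pi^*)\le V(\Sigma)/w$.

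(ii) If $\hat S_\ell$ has free input, then
$$\min_\pi\ \sup_{\Sigma:\,V(\Sigma)\le\epsilon}\operatorname{Risk}(\Sigma,\pi)=\min(1,\epsilon/w).$$

(iii) If $\hat S_\ell$ has free input and the specification is safety, every deterministic controller has risk at least $\min(1,\epsilon|\mathcal U|^H)$ on some system with $V(\Sigma)\le\epsilon$.

*Proof.* (i) Let $\gamma$ be a behavior of positive probability under $\pi^*$. By (2),
$$\mathbb P_\Sigma^{\pi^*}(\gamma)=L(\gamma)\,\mathbb P_\Sigma(\gamma),\qquad L(\gamma)=\prod_{k<H}|\mathcal U|\,\pi^*(u_k|\gamma_k).$$
If $\gamma_0\notin\hat{\mathcal B}$, then $L(\gamma)=1\le1/w$. Otherwise, let $t$ be the largest index with $\gamma_t\in\hat{\mathcal B}$. We have $W(\gamma_0)\ge w$ and $W(\gamma_{k+1})\ge W(\gamma_k,u_k)$ for $k<t$. When $W(\gamma_k)>0$, the controller only plays inputs with $W(\gamma_k,u_k)>0$. Hence $W(\gamma_k)>0$ for all $k\le t$.

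If $t=H$, this gives $\gamma\in\Phi$. If $t<H$, the controller is uniform after time $t$, so
$$L(\gamma)=\prod_{k=0}^t\frac{W(\gamma_k,u_k)}{W(\gamma_k)}\le\frac{W(\gamma_t,u_t)}{W(\gamma_0)}\le\frac1w.$$
Thus each failing behavior of positive probability lies outside $\hat{\mathcal B}$ and has $L\le1/w$. Summing over these behaviors proves (i).

(ii) Start from an initial output with $W(y_0)=w$, and for each pair $(\gamma,u)$ choose a successor attaining the minimum in (3). This gives a tree in $\hat{\mathcal B}$ with one leaf per input sequence. By (3), exactly a fraction $w$ of its leaves lie in $\Phi$.

Let $\Sigma_0$ be the finite system that starts at the root, moves along the tree, and outputs the last symbol of the current node. In $\hat{\mathcal B}$ only $\bot$ follows $\bot$, so nodes ending in $\bot$ can be identified with the absorbing state. Then $V(\Sigma_0)=0$.

Obtain $\Sigma_1$ by redirecting to the absorbing state every transition that enters a node of $\mathcal A$. No behavior of $\Sigma_1$ lies in $\Phi$. Its behavior differs from that of $\Sigma_0$ only on input sequences whose leaf lies in $\Phi$, so $V(\Sigma_1)\le w$.

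Take the disjoint union of the two systems, started in $\Sigma_1$ with probability $\alpha=\min(1,\epsilon/w)$. Its violation is at most $\alpha w\le\epsilon$, and every controller has risk at least $\alpha$. Together with (i), this proves (ii).

(iii) A deterministic controller follows a single path in $\Sigma_0$. Redirect the last transition of that path to the absorbing state, unless the path is already absorbed. The controller fails surely on the resulting system, whose violation is at most $|\mathcal U|^{-H}$. Mix this system with $\Sigma_0$ as before. ∎

**Remark 7.** The randomization can be done once, before deployment, by drawing one input from $\pi^*(\cdot|\gamma)$ for each history. By Markov's inequality, the resulting deterministic controller has risk at most $V(\Sigma)/(w\beta')$ with probability at least $1-\beta'$. This is consistent with (iii), where the unfavorable system depends on the controller.

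**Corollary 8.** With probability at least $1-\beta$, simultaneously for all specifications with $w>0$, the width controller has risk at most $\epsilon/w$. The procedure that returns $\pi^*$ exactly when $\epsilon_N\le w\bar\epsilon$ is sound. If $w\ge w_0>0$ for every data set that $\Sigma$ can produce, then
$$N^*(\Sigma,H)\le\left\lceil\frac{M\ln2+\ln(1/\beta)}{w_0\,\bar\epsilon}\right\rceil. \tag{4}$$

*Proof.* The event in Lemma 2 does not depend on the specification. Apply Theorem 6(i) on that event. ∎

In particular, one abstraction can still be reused for any number of specifications.

### 4.1 A Lower Bound for All Procedures

Theorem 6(ii) concerns the information retained by the abstraction. The next result applies to any use of the raw data. Its proof is a two-point testing argument, in which the alternative system has one additional stable scalar mode.

**Proposition 9.** Suppose that a sound open-loop procedure certifies $\Sigma$ for safety. Let $C\ge1$ and $\rho\in(0,1]$. Assume that, for all $k\le H$, each of its runs on $\Sigma$ stays in $\mathcal X$ up to time $k$ with probability at most $C\rho^k$. Then
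$$N\ge\frac{\ln(1/\beta)}{32\,C\,\bar\epsilon\,\rho^H}.$$

*Proof.* Put $\alpha=2\bar\epsilon\le\frac12$, $\theta=\rho/2$ and $b=\alpha/(\theta^{-H}-1)$. Let $\Sigma'$ have domain $\mathcal X\times(0,1)$, the same output $h(x)$, and the additional state
$$z_{k+1}=\theta z_k-(1-\theta)b,$$
with $z_0$ uniform and independent of $x_0$. The sequence $z_k=\theta^k(z_0+b)-b$ decreases. For $k\le H$, it has left $(0,1)$ by time $k$ with probability
$$F(k)=b(\theta^{-k}-1)\le\alpha\theta^{H-k}.$$
Since $F(H)=\alpha>\bar\epsilon$, every controller has risk above $\bar\epsilon$ on $\Sigma'$. By soundness, the procedure returns a controller on $\Sigma'$ with probability at most $\beta$.

Run the procedure on both systems with the same initial states $x_0$ and the same internal randomness. Let $\tau_i\le H$ be the last time at which run $i$ on $\Sigma$ is in $\mathcal X$, and put $S=\sum_iF(\tau_i)$. If $z_{\tau_i}>0$ in every run $i$, the two executions coincide. Given the execution on $\Sigma$, this has probability $\prod_i(1-F(\tau_i))\ge e^{-2S}$. Moreover,
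$$\mathbb ES\le N\sum_{k=0}^HC\rho^k\alpha\theta^{H-k}\le4NC\bar\epsilon\rho^H.$$
Let $\mathcal E$ be the event that a controller is returned on $\Sigma$, and let $p\ge\frac12$ be its probability. Jensen's inequality, conditional on $\mathcal E$, gives
$$\beta\ge\mathbb E[1_{\mathcal E}e^{-2S}]\ge p\,e^{-2\mathbb ES/p}\ge\tfrac12e^{-16NC\bar\epsilon\rho^H}.$$
Finally, $\ln(1/(2\beta))\ge\frac12\ln(1/\beta)$ because $\beta\le\frac14$. ∎

## 5 Long Horizons and Fine Grids

We now relate the width to the dynamics. The assumptions below serve only to evaluate the sample size. The procedure does not use them, and its guarantee remains valid if they fail.

Throughout this section, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous, $\mathcal X$ is bounded and open, and all initial states lie in a compact set $K\subset\mathcal X$. Inputs range over a compact convex set $\Omega$ with nonempty interior, and $\nu$ is the uniform distribution on $\Omega$.

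We consider discretizations $\Sigma_j$, $j=1,2,\dots$, of this system. The input set $\mathcal U_j\subset\Omega$ is finite, and its uniform distribution $\nu_j$ converges weakly to $\nu$. The output labels the cells of a finite Borel partition of $\mathcal X$ with diameters at most $\delta_j\to0$. Uniform grids satisfy both conditions.

For a Borel function $g:\mathcal X\to[0,1]$, extended by zero outside $\mathcal X$, define
$$(Pg)(x)=\int g(f(x,u))\,d\nu(u).$$
Then $P^k1(x)$ is the probability that random inputs keep $x$ in $\mathcal X$ for $k$ steps. For any $g:\mathcal X\to[0,1]$, extended in the same way, define also
$$(P_jg)(x)=\frac1{|\mathcal U_j|}\sum_{u\in\mathcal U_j}\ \inf_{x'\in\mathcal X,\ |x'-x|\le\delta_j}g(f(x',u)).$$
The map $P_j$ is monotone and positively homogeneous. We write $g_j\succeq g$ if $\liminf_{j\to\infty,\,x'\to x}g_j(x')\ge g(x)$ for every $x\in\mathcal X$.

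**Lemma 10.**

(a) For safety, every abstraction built from samples of $\Sigma_j$ has $w\ge\inf_KP_j^H1$.

(b) If $g$ is Borel and $g_j\succeq g$, then $P_jg_j\succeq Pg$. The relation $\succeq$ is also preserved by finite maxima.

(c) If $g_j\succeq g$ and $g>a$ on a compact subset of $\mathcal X$, then $g_j\ge a$ on that set for all large $j$.

**Proposition 11 (Reach-avoid).** Let $\mathcal G\subset\mathcal X$ be open, and take as target labels the cells contained in $\mathcal G$. Suppose that from each $x\in K$, independent $\nu$-distributed inputs reach $\mathcal G$ at a time in $\{1,\dots,t\}$, without leaving $\mathcal X$, with probability greater than $a>0$. Then for all large $j$ we have $w\ge a$, for every $H\ge t$, every $\ell$ and every data set.

Such $t$ and $a$ exist whenever each $x\in K$ can be steered into $\mathcal G$, in at least one step, without leaving $\mathcal X$.

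Both results are proved in the Appendix. By (4), the sample size for reach-avoid is then independent of $H$, and depends on the grids only through $M$.

### 5.1 Safety and the Escape Rate

The sequence $\sup_{\mathcal X}P^k1$ is submultiplicative, so the *escape rate*
$$\kappa=-\lim_{k\to\infty}\frac1k\ln\sup_{x\in\mathcal X}P^k1(x)\in[0,\infty]$$
exists.

**Assumption 12 (Accessibility).** The map $f$ is $C^1$ and $\operatorname{vol}(\partial\mathcal X)=0$. There is $r\ge1$ such that, for every $x_0\in\mathbb R^n$, the Jacobian of $(u_0,\dots,u_{r-1})\mapsto x_r$ has rank $n$ almost everywhere on $\Omega^r$. Here $x_r$ is computed without absorption.

**Assumption 13 (Controllability).** The rate $\kappa$ is finite. If $x^*$ is a limit point of a trajectory that stays in a compact subset of $\mathcal X$, then each $x\in K$ can be steered arbitrarily close to $x^*$ without leaving $\mathcal X$. All inputs here lie in $\Omega$.

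The second assumption excludes regions in which the state can remain forever but which the initial states cannot reach. Neither assumption requires full actuation or controlled invariance of $\mathcal X$.

The adversary in (3) perturbs the state at every step. To control the accumulated effect, we show that almost the whole survival rate is achieved by returns to one open set in a fixed number of steps. That property is stable under discretization.

**Lemma 14.** Under Assumption 12, for every $0<\rho<e^{-\kappa}$ there are $k\ge1$ and a nonempty open set $O$ with $\overline O\subset\mathcal X$ such that $P^k1_O>\rho^k$ on $\overline O$.

The proof is in the Appendix. Iterating the inequality gives $P^{ik}1\ge\rho^{ik}1_O$. Under Assumption 12 we therefore also have
$$\kappa=-\lim_{k\to\infty}\frac1k\ln\int_{\mathcal X}P^k1\,dx. \tag{5}$$

**Theorem 15.** Let Assumptions 12 and 13 hold, consider safety, and fix $\eta>0$. There are $c>0$ and $j_0$ such that, for every $j\ge j_0$, some constant $C_j$ satisfies
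$$c\,e^{(\kappa-\eta)H}\,\frac{\ln(1/\beta)}{\bar\epsilon}\ \le\ N^*(\Sigma_j,H)\ \le\ C_j\,e^{(\kappa+\eta)H}\,\frac{\ln(1/\beta)}{\bar\epsilon}$$
for all $H\ge1$ and $\bar\epsilon,\beta\in(0,\frac14]$. Moreover, $w\ge c\,e^{-(\kappa+\eta)H}$ for every $j\ge j_0$, every $H$ and $\ell$, and every data set.

*Proof. Upper bound.* Take $O$ and $k$ from Lemma 14 with $\rho=e^{-\kappa-\eta}$. Each $x\in\overline O$ has an input sequence of length $k$ that leads into $O$ within $\mathcal X$. The same sequence works on a compact neighborhood of $x$, and finitely many such neighborhoods cover $\overline O$. Concatenating these sequences gives an infinite trajectory in a compact subset of $\mathcal X$ that lies in a compact subset of $O$ at times $k,2k,\dots$. This trajectory has a limit point in $O$.

By Assumption 13, each $x\in K$ can be steered into $O$ within $\mathcal X$. Nearby input sequences do the same, so $P^t1_O(x)>0$ for some $t$. The functions $P^t1_O$ are lower semicontinuous by Fatou's lemma. Compactness of $K$ then gives $t_0$ and $a>0$ with $\max_{t\le t_0}P^t1_O>a$ on $K$.

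Since $O$ is open, $1_O\succeq1_O$. By Lemma 10(b,c), for all large $j$,
$$P_j^k1_O\ge\rho^k1_O\ \text{ on }\mathcal X,\qquad \max_{t\le t_0}P_j^t1_O\ge a\ \text{ on }K.$$
Let $i=\lceil H/k\rceil$. The functions $P_j^s1$ decrease with $s$, so for every $t\ge0$,
$$P_j^H1\ge P_j^{t+ik}1_O\ge\rho^{ik}P_j^t1_O.$$
Lemma 10(a) gives $w\ge a\rho^{H+k}$. The upper bound follows from (4) with $\ell=0$.

*Lower bound.* If $\kappa\le\eta$, apply Proposition 9 with $C=\rho=1$. Otherwise put $\rho=e^{-\kappa+\eta}<1$, and choose $k>r$ with $\sup P^{k-r}1<\rho^k$.

Under $\nu$-distributed inputs and without absorption, the states $x_r,x_{r+1},\dots$ almost surely avoid $\partial\mathcal X$ (Step 2 in the proof of Lemma 14). Hence, from any $x_0\in\overline{\mathcal X}$, the event $x_1,\dots,x_k\in\overline{\mathcal X}$ has probability at most $\sup P^{k-r}1<\rho^k$.

This event is a closed set of tuples $(x_0,u_0,\dots,u_{k-1})$. For all large $j$, its probability under $\nu_j$-distributed inputs is therefore at most $\rho^k$ for every $x_0\in\overline{\mathcal X}$. Otherwise, a convergent subsequence of offending initial states would contradict the portmanteau theorem.

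By the Markov property, a run of $\Sigma_j$ survives $t$ steps with probability at most $\rho^{t-k}$. Apply Proposition 9 with $C=\rho^{-k}$. ∎

To exponential order, safety can thus be certified as soon as random exploration starts to produce safe runs by chance, and no earlier. The abstraction of [1] already contains enough information to do so.

### 5.2 Linear Systems

**Assumption 16.** We have $f(x,u)=Ax+Bu$ with $(A,B)$ controllable, and $\Omega=-\Omega$. The domain $\mathcal X$ is convex and contains $0$. Each $x\in K$ can be steered to $0$ without leaving $\mathcal X$.

Let
$$\Lambda=\sum_{|\lambda|>1}\ln|\lambda|,$$
where $\lambda$ runs over the eigenvalues of $A$, with multiplicity.

**Theorem 17.** Let Assumption 16 hold.

(i) Assumptions 12 and 13 hold, and $\kappa\ge\Lambda$.

(ii) For every $\eta>0$ there is $R=R(A,B,\Omega,\eta)$ such that $\kappa\le\Lambda+\eta$ whenever $\mathcal X$ contains the ball of radius $R$ about $0$. If $A$ has no eigenvalue of modulus one, this also holds with $\eta=0$.

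(iii) Suppose that $\mu$ has a bounded density. There is $c>0$ such that, for every finite input set, every output map and every $H$, each sound open-loop procedure that certifies the system for safety uses
$$N\ge c\,e^{\Lambda H}\,\frac{\ln(1/\beta)}{\bar\epsilon}.$$

The proof is in the Appendix. In the limit of large domains and fine grids, uniform exploration followed by the width controller attains the best exponent of any open-loop design. That exponent is the minimal data rate of [12, 13].

## 6 Examples

The following values are obtained in closed form.

**An Integrator.** Let $x_{k+1}=x_k+u_k$ on $\mathcal X=[0,9)$, with $\mathcal U=\{-1,0,1\}$ and nine unit cells numbered $1,\dots,9$. Take $\ell=0$ and require safety for $H=100$ steps.

The only possible successor of cell $i$ under input $u$ is cell $i+u$, or $\bot$ at the ends. The vector $\sin(\pi i/10)$ is an eigenvector of the averaged transition matrix on the cells, with eigenvalue $(1+2\cos(\pi/10))/3$. By (3), for every data set,
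$$w\ge\sin\frac\pi{10}\left(\frac{1+2\cos(\pi/10)}3\right)^{100}>\frac1{90}.$$
The factor $3^{100}\approx5\cdot10^{47}$ is thus replaced by $90$.

Here $M=310$. With $N=2\cdot10^6$ and $\beta=10^{-6}$, the budget of the linear example in [1], we get $\epsilon_N<1.15\cdot10^{-4}$ and a certified risk below $1.04\cdot10^{-2}$. The bound $\epsilon_N3^H$ is vacuous already at $H=9$.

**An Unstable System.** Let $x_{k+1}=ax_k+u_k$ with $a>1$, $\mathcal X=(-1,1)$ and $\Omega=[-b,b]$. Let $K$ be a small interval about $0$.

If $b\le a-1$, the preimage of $\mathcal X$ under each input lies in $\mathcal X$. Every input sequence of length $k$ then keeps an interval of length $2a^{-k}$ safe, and (5) gives $\kappa=\ln a=\Lambda$. If $b\ge a+1$, each step is survived with probability $1/b$, so $\kappa=\ln b>\Lambda$.

Excitation that is too strong therefore increases the exponent. In particular, the size condition in Theorem 17(ii) cannot be dropped.

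## 7 Discussion and Concluding Remarks

The factor $|\mathcal U|^H$ is the worst-case cost of refining the abstraction deterministically. Randomized refinement lowers it to the reciprocal of the width, with the same data and the same freedom to change the specification. Under the assumptions of Section 5, the remaining cost is bounded for reach-avoid tasks and is governed by the escape rate for safety.

The results have three limitations. First, the exponents in Theorem 15 meet only as the grids are refined. We have not determined the exponent for a fixed coarse grid, and $C_j$ grows with the numbers of cells and inputs. Second, the lower bounds concern procedures that must allow for an unobserved stable mode, as any black-box procedure must. Prior knowledge that excludes such a mode may reduce the sample size. Third, they do not cover experiments that use feedback within a run.

## Appendix

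**Proof of Lemma 10.** (a) Let $\gamma\in\hat{\mathcal B}$ contain no $\bot$, and let $x$ lie in its last cell. We show by induction on $s=H-|\gamma|$ that $W(\gamma)\ge P_j^s1(x)$. For $s=0$, both sides equal one.

For $s>0$, let $\gamma uy\in\hat{\mathcal B}$. Its last step occurs in a sample, so $y$ is the output of $f(x',u)$ for some $x'$ in the cell of $x$. Then
$$W(\gamma uy)\ge(P_j^{s-1}1)(f(x',u)).$$
This is trivial if $y=\bot$, and follows from the induction hypothesis otherwise. Since $|x'-x|\le\delta_j$, taking the minimum over $y$ and averaging over $u$ proves the claim. An empty minimum equals one and also satisfies the bound. Finally, every initial cell in $\hat{\mathcal B}$ meets $K$.

(b) Let $j_i\to\infty$ and $x^i\to x$. By Skorokhod's representation theorem, choose $u^i\sim\nu_{j_i}$ and $u\sim\nu$ with $u^i\to u$ almost surely. Then almost surely
$$\liminf_i\ \inf_{x'\in\mathcal X,\ |x'-x^i|\le\delta_{j_i}}g_{j_i}(f(x',u^i))\ge g(f(x,u)).$$
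If $f(x,u)\notin\mathcal X$, the right side is zero. Otherwise the inequality follows from $g_j\succeq g$, because $f$ is continuous and $\mathcal X$ is open. Fatou's lemma gives $P_jg_j\succeq Pg$. The statement about maxima is immediate.

(c) Each point of the compact set has a neighborhood on which $g_j>a$ for all large $j$. Take a finite subcover. ∎

**Proof of Proposition 11.** Let $\mathcal G_j$ be the union of the target cells. Since $\mathcal G$ is open and $\delta_j\to0$, we have $1_{\mathcal G_j}\succeq1_{\mathcal G}$. Set $g^0=g_j^0=0$ and
$$g^{s+1}=P\max(1_{\mathcal G},g^s),\qquad g_j^{s+1}=P_j\max(1_{\mathcal G_j},g_j^s).$$
Then $g^t$ is the hitting probability in the statement. By Lemma 10(b,c), $g_j^t\ge a$ on $K$ for all large $j$.

Histories in $\mathcal A\cap\hat{\mathcal B}$ have $W=1$. The induction in Lemma 10(a) therefore gives $W(\gamma)\ge g_j^s(x)$ whenever $\gamma\in\hat{\mathcal B}$ contains no $\bot$, $x$ lies in its last cell, and $s\le H-|\gamma|$. Hence $w\ge a$.

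For the last claim, the functions $g^t$ are lower semicontinuous and increase with $t$. If $x$ can be steered into $\mathcal G$, nearby inputs do the same, so $g^t(x)>0$ for some $t$. Compactness of $K$ gives uniform $t$ and $a$. ∎

**Proof of Lemma 14.** Let $T=P^r$, viewed as a kernel and as an operator on bounded Borel functions on $\mathcal X$ with the supremum norm. Its spectral radius is $\operatorname{spr}(T)=e^{-\kappa r}$. Let $\bar T(x,\cdot)$ be the law of $x_r$ from $x_0=x$ without absorption, so that $T\le\bar T$. We use the fact that the spectral radius is norm-continuous at every operator with totally disconnected spectrum [15], and in particular at every operator with a compact power.

*Step 1: local minorants.* Fix $z\in\mathbb R^n$ and $\delta>0$. We claim that there are an open ball $O_z$ about $z$ and an absolutely continuous measure $\sigma_z$, of mass at least $1-\delta$, such that
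$$\bar T(x,\cdot)\ge\sigma_z\quad\text{for all }x\in\overline{O_z}.$$
For $z\in\mathcal X$, the same holds for $T$, with $\overline{O_z}\subset\mathcal X$ and mass at least $T(z,\mathcal X)-\delta$.

Let $D$ be the open set of pairs $(x_0,\mathbf u)$ with $\mathbf u$ in the interior of $\Omega^r$. In the case of $T$, require also $x_0,\dots,x_r\in\mathcal X$. For almost every $\mathbf u$ in the section of $D$ at $z$, one can select $mr-n$ coordinates $\mathbf u'$ of $\mathbf u$ so that
$$(x_0,\mathbf u)\mapsto(x_0,x_r,\mathbf u')$$
is a diffeomorphism near $(z,\mathbf u)$.

By Vitali's covering theorem, there are finitely many disjoint open balls $D_i$ and an open neighborhood $O'$ of $z$ with the following properties. The $D_i$ cover the section up to $\nu^r$-measure $\delta/2$. Each $O'\times D_i$ lies in $D$, and one of the above maps is a diffeomorphism on it.

For $x_0\in O'$, the image of $\nu^r|_{D_i}$ under $\mathbf u\mapsto(x_r,\mathbf u')$ has a density $q_i(x_0,\cdot)$. The function $q_i$ is continuous on the open image of $O'\times D_i$ and zero elsewhere, so it is jointly lower semicontinuous. Therefore $\inf_{x\in\overline{O_z}}q_i(x,\cdot)$ is measurable and increases to $q_i(z,\cdot)$ as $O_z$ shrinks to $z$. Let $\sigma_z$ be the sum of the $x_r$-marginals of these infima. Monotone convergence proves the claim.

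*Step 2: restriction to a compact set.* Since $\delta$ is arbitrary, each $\bar T(x,\cdot)$ is absolutely continuous. By the Markov property, so is the law of each unabsorbed state $x_k$ with $k\ge r$. These states therefore avoid $\partial\mathcal X$ almost surely.

Let $Z$ be the Borel set of initial states from which one of $x_1,\dots,x_r$ lies on $\partial\mathcal X$ with positive probability. The Markov property gives $\bar T(x,Z)=0$ for every $x$.

Cover $\overline{\mathcal X}$ by finitely many balls from Step 1 for $\bar T$. Their minorants vanish on $Z$. By inner regularity, there is a compact $E\subset\mathcal X\setminus Z$ such that each minorant gives $\mathcal X\setminus E$ mass at most $\delta$. Hence $T(x,\mathcal X\setminus E)\le2\delta$ for all $x\in\mathcal X$. Writing $I_E$ for multiplication by $1_E$, we obtain
$$\|T-TI_E\|\le2\delta.$$

*Step 3: finite rank approximation from below.* By dominated convergence, $x\mapsto T(x,\mathcal X)$ is continuous at every point of $\mathcal X\setminus Z$. Fix $\delta'>0$. Step 1 for $T$ then gives finitely many open balls $O_i$ covering $E$, with $\overline{O_i}\subset\mathcal X$, and measures $\sigma_i$ such that
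$$T(x,\cdot)\ge\sigma_i,\qquad T(x,\mathcal X)-\sigma_i(\mathcal X)\le\delta'\qquad\text{for }x\in\overline{O_i}.$$
Partition $E$ into Borel sets $E_i\subset O_i$, and put $\tilde Tg=\sum_i1_{E_i}\int g\,d\sigma_i$. Then $\|I_ET-\tilde T\|\le\delta'$.

Thus $I_ET$ is a norm limit of finite rank operators, and is compact. By Step 2, $T^2$ is a norm limit of operators $TI_ET$, so it is compact too. We may therefore choose first $\delta$ so small that
$$\operatorname{spr}(I_ET)=\operatorname{spr}(TI_E)>\rho^r,$$
and then $\delta'$ so small that $\lambda=\operatorname{spr}(\tilde T)>\rho^r$.

*Step 4: the set $O$.* The nonzero spectrum of $\tilde T$ is that of the nonnegative matrix $Q_{ii'}=\sigma_i(E_{i'})$. By the Perron–Frobenius theorem, $Q\psi=\lambda\psi$ for some $\psi\ge0$ with $\max_i\psi_i=1$. Put
$$O=\bigcup_{i:\,\psi_i>0}O_i,\qquad g=\sum_i\psi_i1_{E_i}\le1_O.$$
On $\overline{O_i}$ we have $Tg\ge\int g\,d\sigma_i=\lambda\psi_i$. Hence $Tg\ge\lambda g$ on $\mathcal X$, and
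$$T^s1_O\ge\lambda^{s-1}Tg\ge\lambda^s\psi_i\quad\text{on }\overline{O_i}.$$
For large $s$, this exceeds $\rho^{rs}$ for all the finitely many $i$ with $\psi_i>0$. Take $k=rs$. ∎

**Proof of Theorem 17.** Write $x=(x^+,x^c,x^-)$ according to the generalized eigenspaces of $A$ for eigenvalues outside, on, and inside the unit circle. Let $A_+$ be the unstable block, so that $|\det A_+|=e^\Lambda$.

*Volume bound.* For fixed inputs, $x_k^+$ equals $A_+^kx_0^+$ plus a constant. Since $\mathcal X$ is bounded, there is $C'$, independent of $k$ and of the inputs, such that
$$\operatorname{vol}\{x_0\in\mathcal X:x_k\in\mathcal X\}\le C'e^{-\Lambda k}. \tag{6}$$
In an open-loop procedure, the inputs of a run are independent of its initial state. Thus (6) and Proposition 9, with $\rho=e^{-\Lambda}$, prove (iii).

*Proof of (i).* Assumption 12 holds with $r=n$, by controllability and convexity of $\mathcal X$. Averaging (6) over the inputs and using (5) gives $\kappa\ge\Lambda$.

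By controllability, there is an input sequence $\mathbf v(x)$ of length $n$, linear in $x$, that steers $x$ to $0$. Fix a sufficiently small ball about $0$. For $x$ in that ball, all input sequences within a fixed small distance of $\mathbf v(x)$ lie in $\Omega^n$, keep the state in $\mathcal X$, and return it to the ball. Hence $\kappa<\infty$.

For the rest of Assumption 13, it suffices to steer from $0$. Let $(x_t)$ be an infinite trajectory in $\mathcal X$, and fix $\theta\in(0,1)$. There is $d>0$ such that every point of $\mathcal X$ is reached from $0$ in $n$ steps, with inputs in $d\Omega$ and states in $d\mathcal X$. Choose an integer $J$ so large that $s=\theta/J$ satisfies $\theta+sd\le1$.

Suppose that $\theta'x_t$ is reachable from $0$ within $\mathcal X$, where $0\le\theta'\le\theta$. Add $\theta'$ times the given trajectory from time $t$ to $t+n$ to $s$ times a trajectory as above from $0$ to $x_{t+n}$. By convexity, the sum has inputs in $\Omega$ and states in $\mathcal X$. So $(\theta'+s)x_{t+n}$ is reachable as well.

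Starting from $\theta'=0$, we find that $\theta x_{t+Jn}$ is reachable for every $t\ge0$. Letting $\theta\to1$ shows that every limit point of $(x_t)$ can be approached.

*Proof of (ii).* We bound the three components separately and then use (5).

If $|x_0^-|\le1$, then $|x_t^-|$ is bounded by a constant for all $t$ and all inputs in $\Omega$.

The unstable component is stable in reverse time. So $|x_k^+|\le1$ implies that $|x_t^+|$ is bounded for $0\le t\le k$, by a constant independent of $k$ and of the inputs. For each input sequence, the set of such $x_0^+$ has volume equal to a constant times $e^{-\Lambda k}$.

If there is no center component and $R$ is large, these two facts give $\int_{\mathcal X}P^k1\,dx\ge c'e^{-\Lambda k}$ for some $c'>0$. Then $\kappa\le\Lambda$.

Otherwise, the center subsystem is controllable. Choose $c_0>0$ so that every $x^c$ with $|x^c|\le c_0$ is steered to $0$ by some $\mathbf v\in(\frac12\Omega)^n$. Fix $L\ge n$, extend $\mathbf v$ by zeros to length $L$, and set
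$$\Theta=(\tfrac12\Omega)^n\times\Omega^{L-n}.$$
Then $\Theta$ is convex and symmetric, $\mathbf v+\Theta\subset\Omega^L$, and $\nu^L(\Theta)=2^{-mn}$.

Let $\Gamma$ be the linear map from $L$ inputs to $x_L^c$ when $x_0^c=0$. The powers of the center block grow at most polynomially, so $\Gamma\Theta$ is covered by at most $p(L)$ balls of radius $c_0$, for some polynomial $p$. The preimage $\Theta_1\subset\Theta$ of one of these balls has $\nu^L(\Theta_1)\ge2^{-mn}/p(L)$.

The set $\Theta_2=\frac12(\Theta_1-\Theta_1)$ lies in $\Theta$, and $\Gamma$ maps it into the ball $|x^c|\le c_0$. By the Brunn–Minkowski inequality, its volume is at least that of $\Theta_1$. Inputs in $\mathbf v+\Theta_2$ thus return $x^c$ to this ball after $L$ steps, and they have probability at least $2^{-mn}/p(L)$.

Fix $L$ so large that this probability is at least $e^{-\eta L}$. Within a block of $L$ steps that starts in the ball, $|x^c_t|$ is bounded by a constant depending on $L$. So, for $k$ a multiple of $L$ and $|x_0^c|\le c_0$, the center component obeys this bound for $k$ steps with probability at least $e^{-\eta k}$.

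The estimates for the other two components hold for every input sequence. For large $R$, Fubini's theorem therefore gives $\int_{\mathcal X}P^k1\,dx\ge c'e^{-(\Lambda+\eta)k}$ along the multiples of $L$. By (5), $\kappa\le\Lambda+\eta$. ∎
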